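# Estimating one coefficient of a non-sparse Gaussian linear model from a few summaries per observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a regression model is not sparse, a small working sub-model is biased by the many predictors that it leaves out. Lin, Zhu and Gai (2011) proposed to correct this bias through a few linear summaries of the omitted predictors. We determine how many observations any correction needs when only such summaries are recorded.

The model is Gaussian, with $p$ omitted predictors, a coefficient vector of bounded Euclidean norm, bounded error variance, and an unknown covariance matrix with eigenvalues in a fixed interval $[1,\kappa]$, $\kappa>1$. On each of $n$ observations the analyst records the response, the predictor of interest, and $d\ge2$ linear combinations that together involve at most $s\ge d$ omitted predictors. The $d$ combinations are specified jointly and may depend on all earlier data.

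We prove that, as $p\to\infty$, the coefficient of interest can be estimated uniformly consistently if and only if $nds\ge p^{3-o(1)}$. If the combinations may be revised only a bounded number of times, the condition becomes $nd^2\ge p^{3-o(1)}$, whatever $s$ is. When $nd^2\ge Cp^3\log n$, the minimax error under unlimited revision is of order $p/(s\sqrt n)$.

*Keywords.* Adaptive design, bias correction, high-dimensional regression, minimax lower bound, split questionnaire.

*AMS subject classification*: 62C20, 62J05, 62L05.

*Running head.* Non-sparse models and summaries.

## 1. Introduction

This paper concerns the coefficient $\theta$ in the linear model
$$Y=\theta Z+\gamma^\top U+\varepsilon .\tag{1.1}$$
Here $Z$ is the predictor kept in a working sub-model, and $U$ contains $p$ further predictors. The vector $\gamma$ is not sparse. Even if all its entries are small, leaving out $U$ can produce a bias that does not vanish.

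Lin, Zhu and Gai (2011) suggested adjusting the sub-model for an index $\alpha^\top U$ and a few components of $U$. They also pointed out that the whole of $U$ may be too expensive to collect. Together, these two points raise the following issue.

- Suppose that only a few linear summaries of $U$ can be recorded on each observation. A single summary, $\gamma^\top U$, would remove the bias, but it is unknown. How many observations does the best possible procedure need? Does it help to choose the measured predictors in the light of earlier data? Does an index help, and is it enough to fix it in advance or to estimate it once?

We answer these questions for Gaussian models with bounded coefficient norm and an unknown, well-conditioned covariance matrix. The following sample sizes are necessary and sufficient for uniform consistency, up to a factor $p^{o(1)}$.

| Recorded on each observation, besides $(Y,Z)$ | Sample size |
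|---|---|
| $d$ predictors, chosen in advance or sequentially | $p^3/d^2$ |
| $d$ arbitrary linear combinations, revised a bounded number of times | $p^3/d^2$ |
| $d$ combinations involving $s$ predictors, chosen sequentially | $p^3/(ds)$ |
| $d$ arbitrary linear combinations, chosen sequentially | $p^2/d$ |

Thus choosing individual predictors adaptively does not change the exponent. An index can save a factor $p/d$, but only if it is re-estimated an unbounded number of times. In every row, one coefficient costs as much as the whole coefficient vector, up to $p^{o(1)}$.

For complete records, much is known about non-sparse models. Bradic, Fan and Zhu (2022) allow dense coefficients when a row of the precision matrix is sparse. Without any sparsity, Kong and Valiant (2018) show that estimating the error variance to accuracy $\epsilon$ takes $p^{1-\Theta(1/\log(1/\epsilon))}$ observations. Chen, Liu and Mukherjee (2024) study moment estimators of single coefficients. Lu (2026) finds the exact minimax rate for a coefficient when $p>n$ and $p\asymp n$. Remark 3.8 of that paper anticipates the consistency boundary $n=p^{1-o(1)}$, which is the case $d=s=p$ of our result.

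Measuring different predictors on different observations is the idea of split questionnaires (Raghunathan and Grizzle 1995). It is also the setting of learning with partially observed attributes (Cesa-Bianchi, Shalev-Shwartz and Shamir 2011; Hazan and Koren 2012). Risebrow and Berrett (2026) give minimax results for regression with missing covariates.

The lower bounds in this line of work concern prediction or the whole coefficient vector. They do not cover a single coefficient, which can be estimable when the vector is not. We know of no earlier determination of the sample size for one coefficient under such measurement constraints.

Our estimator combines known ideas: the unbiased gradients used for partially observed attributes, and the series truncation of Kong and Valiant (2018). The main contribution is the lower bound for all sequential designs. It hides the sign of $\theta$ in a product of random blocks of the covariance matrix. A score identity then reduces the testing problem to bounding a product of posterior means.

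The layered construction is inspired by the $k$-fold forrelation problem (Aaronson and Ambainis 2018; Bansal and Sinha 2021), in which the connecting matrices are known. The treatment of revisions uses block Krylov subspaces, which are familiar from lower bounds for matrix–vector queries (Chewi et al. 2023).

Section 2 recalls the correction by summaries. Section 3 gives the conditions, the estimator and its rates. Section 4 gives the necessary sample sizes. All proofs are in the Appendix.

## 2. A brief review of bias correction by summaries

Write $X=(Z,U^\top)^\top$ and $\beta=(\theta,\gamma^\top)^\top$, with coordinates numbered $0,\dots,p$. Let $\Gamma=\mathrm{Cov}(X)$, and let $e_0,\dots,e_p$ be the coordinate vectors. Least squares in the sub-model converges to
$$\theta+\mathrm{Cov}(Z,\gamma^\top U)/\mathrm{Var}(Z).$$

Lin, Zhu and Gai (2011) add a nonparametric term $g(V)$ to the sub-model. The vector $V$ consists of an index $\alpha^\top U$ and linear functions of $Z$ and a few components of $U$. They take $\alpha$ to be either arbitrary or a preliminary Dantzig estimate. Their analysis assumes that $\|\gamma\|_{\ell_1}$ tends to zero, and it uses complete records to prepare $V$. We assume neither.

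If $I\preceq\Gamma\preceq\kappa I$, then
$$\theta=\kappa^{-1}\sum_{j\ge0}e_0^\top(I-\Gamma/\kappa)^jE(XY).\tag{2.1}$$
So $\theta$ receives a contribution from every chain of correlated predictors that leads from $Z$ to $Y$. The contribution of chains of length $k$ is geometrically small in $k$, but need not vanish as $p$ grows. Our estimator recovers the first $k$ terms of (2.1). Our lower bound shows that, with too few observations, chains of some fixed length cannot be followed.

## 3. Design and estimation

**3.1 Conditions.** Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C>0$ depend only on $\kappa$, unless stated otherwise.

- **(C1)** *Model.* The observations are independent copies of (1.1), where $X\sim N(0,\Gamma)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent. For a fixed $\kappa>1$, we have $I\preceq\Gamma\preceq\kappa I$, $\|\beta\|\le1$ and $\sigma\le1$.
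- **(C2)** *Design.* Let $2\le d\le s\le p$. All pairs $(Y_i,Z_i)$ are seen at the outset. For $i=1,\dots,n$ in turn, the analyst chooses a $d\times p$ matrix $A_i$ with at most $s$ nonzero columns and records $V_i=A_iU_i$. The matrix $A_i$ may be any measurable function of the data seen so far and a random seed.

The case $s=d$ amounts to recording $d$ predictors. The case $s=p$ allows arbitrary indices.

A design *has $r$ batches* if the observations are divided beforehand into at most $r$ consecutive groups, and no $A_i$ depends on summaries from its own group. Define
$$R=\inf\sup E|\hat\theta-\theta|,$$
where the supremum is over (C1) and the infimum is over all estimators and all designs in (C2). Let $R_r$ be the same quantity for designs with $r$ batches. Then $R\le R_r\le R_1$. Put
$$N=nds/p^2,\qquad \rho=1-1/\kappa .$$

**3.2 Estimation.** For a nonempty $S\subset\{0,\dots,p\}$, let
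$$\tilde X_S=\frac{p+1}{|S|}\sum_{j\in S}X_je_j .$$
Draw $S$ and $T$ independently and uniformly among the subsets of sizes $\lfloor d/2\rfloor$ and $\lfloor s/2\rfloor$. For any fixed vector $b$,
$$E\{\tilde X_S(Y-b^\top\tilde X_T)\}=\Gamma(\beta-b).\tag{3.1}$$
To compute the vector in braces, we need only the predictors in $S$ and the single index $b^\top\tilde X_T$. This is allowed by (C2).

When $s=d$, we may instead record all predictors in $S\cup T$ and form the index afterwards. The design then has one batch.

**3.3 Algorithm.** Fix an integer $1\le k\le n/2$.

**Step 1.** Form batches of sizes
$$n_\ell=\Big\lfloor\frac n2\{k^{-1}+(1-\rho)\rho^{k-\ell}\}\Big\rfloor,\qquad \ell=1,\dots,k,$$
and set $b_0=0$.

**Step 2.** For $\ell=1,\dots,k$, draw new sets $S_i,T_i$ for each observation in batch $\ell$, and set
$$b_\ell=b_{\ell-1}+\frac1{\kappa n_\ell}\sum_{i\in\text{batch }\ell}\tilde X_{i,S_i}\big(Y_i-b_{\ell-1}^\top\tilde X_{i,T_i}\big).\tag{3.2}$$

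**Step 3.** Return $\hat\theta=e_0^\top b_k$.

**3.4 Convergence rates.** In all limits $p\to\infty$, and $n,d,s$ may vary with $p$.

**Theorem 3.1.** *Under (C1) and (C2),*
$$\|Eb_k-\beta\|\le\rho^k,\qquad \mathrm{Cov}(b_k)\preceq\frac CN\sum_{j=0}^{k-1}\Big(\frac{Ckp}N\Big)^jI.\tag{3.3}$$
*Let $0<\delta<1$. If $nds\ge p^{3-\delta}$, then $\limsup R_k\le\rho^k$ for every positive integer $k<1/\delta$, and*
$$\limsup R\le e^{-1/(2\kappa\delta)}.$$
*If $nd^2\ge p^{3-\delta}$, the last bound also holds for $R_1$.*

**Remark 3.1.** If $N/(kp)$ exceeds a large constant, (3.3) gives $E\|b_k-\beta\|^2\le\rho^{2k}+Cp/N$. Hence the whole of $\beta$ is consistently estimable once $nds/p^3\to\infty$.

For larger samples we add a one-step correction of the kind used by Zhang and Zhang (2014). Split the sample into three parts of size $\lfloor n/3\rfloor$, and take $k=\lceil\kappa\log n\rceil$.

- On the first part, compute $\hat b=b_k$.
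- On the second part, estimate $w=\Gamma^{-1}e_0$ by the same recursion, with $\tilde X_{i,S_i}Y_i$ replaced by $e_0$. Call the result $\hat w$.
- On the third part, draw both $S_i$ and $T_i$ with size $\lfloor s/2\rfloor$. Record the two indices $\hat w^\top\tilde X_{i,S_i}$ and $\hat b^\top\tilde X_{i,T_i}$.

Let $\tilde\theta$ be $e_0^\top\hat b$ plus the average of $\hat w^\top\tilde X_{i,S_i}(Y_i-\hat b^\top\tilde X_{i,T_i})$ over the third part.

**Theorem 3.2.** *Assume (C1) and (C2). There is a constant $C_0$, depending only on $\kappa$, such that if $n\ge2$ and $nd^2\ge C_0p^3\log n$, then*
$$\frac{c\,p}{s\sqrt n}\le R\le\sup E|\tilde\theta-\theta|\le\frac{C\,p}{s\sqrt n}.$$

**Remark 3.2.** With $s=p$ and $d=2$, two summaries per observation give the root-$n$ rate once $n\ge Cp^3\log n$. No complete record is ever needed.

## 4. Necessary sample sizes

The next theorem is the main result.

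**Theorem 4.1.** *Assume (C1) and (C2). Fix $0<\delta<1$ and an integer $r\ge1$.*

*(i) If $nds\le p^{3-\delta}$, then $\liminf R\ge e^{-C/\delta}$.*

*(ii) If $nd^2\le p^{3-\delta}$, then $\liminf R_r\ge e^{-Cr/\delta}$, even when $s=p$.*

Combining this with Theorem 3.1, and passing to subsequences for necessity, gives the table in Section 1.

**Corollary 4.2.** *Under (C1) and (C2), and for each fixed $r\ge1$,*
$$R\to0\iff\liminf\frac{\log(nds)}{\log p}\ge3,\qquad\quad R_r\to0\iff\liminf\frac{\log(nd^2)}{\log p}\ge3 .$$

**Remark 4.1.** The two theorems also describe the error below the threshold. If $nds=p^{3-\delta+o(1)}$ with $0<\delta<1$, then $R$ eventually lies between $e^{-C/\delta}$ and $e^{-c/\delta}$.

They also give the value of revising an index. Take $d=2$, $s=p$ and $n=p^2$. Then
$$e^{-Cr}\le\liminf R_r\le\limsup R_r\le\rho^r .$$
So accuracy $\epsilon$ needs, and is attained with, of order $\log(1/\epsilon)$ batches.

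**Remark 4.2.** The proof shows that even the sign of $\theta$ cannot be found, although $|\theta|$ stays away from zero. Theorem 4.1 also remains true under the additional restriction $\max_j|\gamma_j|\le p^{-1/2}\log p$. It therefore applies when every omitted coefficient is individually negligible.

**Remark 4.3.** Three questions remain open. The constants in the exponents of Remark 4.1 do not match. We do not obtain the exact rate between the consistency threshold and the range of Theorem 3.2. Finally, (C2) does not allow one summary of an observation to be chosen after another summary of that same observation has been seen.

## Appendix: Proofs

### A.1 Proof of Theorem 3.1

For a uniformly drawn set $S$ of a given size,
$$E(u^\top\tilde X_S)^2\le\kappa(p+1)\|u\|^2/|S|.$$
Centered jointly normal variables satisfy $E(\xi_1^2\xi_2^2)\le3E\xi_1^2\,E\xi_2^2$. Apply this given $(S,T)$, and use the independence of $S$ and $T$. This gives
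$$E\{u^\top\tilde X_S(Y-b^\top\tilde X_T)\}^2\le\frac{Cp^2}{|S||T|}\|u\|^2(1+\|b\|^2).\tag{A.1}$$

Let $M=I-\Gamma/\kappa$, so that $0\preceq M\preceq\rho I$. By (3.1),
$$b_\ell-\beta=-M^\ell\beta+\sum_{j\le\ell}M^{\ell-j}\zeta_j,$$
where the $\zeta_j$ are martingale differences. This proves the bias bound and shows that $\|Eb_\ell\|\le1$.

Put $q_\ell=1+E\|b_\ell\|^2$. By (A.1),
$$\mathrm{Cov}(b_\ell)\preceq\frac CN\sum_{j\le\ell}\rho^{2(\ell-j)}\frac n{n_j}\,q_{j-1}\,I.\tag{A.2}$$
Since $n_j\ge n/(4k)$, taking traces gives $q_\ell\le2+\lambda\max_{j<\ell}q_j$ with $\lambda=Ckp/N$. Hence $q_\ell\le2\sum_{j=0}^{\ell}\lambda^j$. Now use (A.2) with $\ell=k$ and $n_j\ge n(1-\rho)\rho^{k-j}/4$. This proves (3.3).

If $N\ge p^{1-\delta}$ and $k<1/\delta$, the variance of $\hat\theta$ is $O(p^{k\delta-1})=o(1)$. The choice $k=\lceil1/\delta\rceil-1\ge1/(2\delta)$ gives the bound for $R$. Running the algorithm with $s=d$ gives the bound for $R_1$. ∎

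### A.2 Proof of Theorem 3.2

*Upper bound.* The preceding proof also applies to $\hat w$, since $\|w\|\le1$. For large $C_0$ we have $\lambda\le1/2$, and also $\rho^k\le1/n\le1/N$. Thus the second-moment matrices of the independent vectors $\hat b-\beta$ and $\hat w-w$ are at most $CI/N$. In particular, $E\|\hat b\|^2$ and $E\|\hat w\|^2$ are bounded.

Given $\hat b$ and $\hat w$, the mean of $\tilde\theta-\theta$ is $(\hat w-w)^\top\Gamma(\beta-\hat b)$. Its second moment is at most $Cp/N^2$. Bounding the conditional variance by (A.1), we obtain
$$E(\tilde\theta-\theta)^2\le\frac{Cp}{N^2}+\frac{Cp^2}{ns^2}\le\frac{Cp^2}{ns^2}.$$

*A family of models.* The following family serves for both lower bounds. Put
$$\mu=\frac{\kappa+1}2,\qquad a=\frac{\kappa-1}{24(\kappa+1)} .$$
Let $\bar e,\bar y\in\mathbb R^p$ and a symmetric matrix $\Sigma$ satisfy $\|\bar e\|=1$, $\|\bar y\|\le3$ and $\|\Sigma-\mu I\|\le6a\mu$. Take independent $Z\sim N(0,\mu)$, $Y\sim N(0,1)$ and $U'\sim N(0,\Sigma)$, and set
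$$U=a\bar eZ+a\bar yY+U'.\tag{A.3}$$
Regressing $Y$ on $(Z,U)$ gives (1.1) with $\sigma\le1$ and
$$\gamma=\frac{a\Sigma^{-1}\bar y}{1+a^2\bar y^\top\Sigma^{-1}\bar y},\qquad\theta=-a\,\bar e^\top\gamma .\tag{A.4}$$
Here $\Sigma\succeq I$, $\|\gamma\|\le3a$ and $\|\Gamma-\mu I\|\le8a\mu\le(\kappa-1)/2$. So (C1) holds.

*Lower bound.* Take $\bar e=\bar y=p^{-1/2}(1,\dots,1)^\top$. Compare $\Sigma=\mu I$ with $\Sigma=\mu I+h\bar e\bar e^\top$, where $h=ap/(s\sqrt n)\le a$. The two values of $\theta$ are $-a^2/(\mu+a^2)$ and $-a^2/(\mu+h+a^2)$. They differ by at least $ch$.

Let $P$ project onto the row space of $A_i$. Then $\|P\bar e\|^2\le s/p$. The conditional Kullback–Leibler divergence for $V_i$ is $\{x-\log(1+x)\}/2\le x^2/4$, where $x=h\|P\bar e\|^2/\mu$. By the chain rule the total divergence is at most $a^2/4$. Le Cam's two-point bound finishes the proof. ∎

### A.3 Proof of Theorem 4.1

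In part (i), set $r=1$ for the purpose of the following definitions only:
$$k=(2r+1)\lceil20/\delta\rceil,\qquad m=\lfloor p/(k+1)\rfloor,\qquad t=p^{-\delta/4},\qquad\eta=p^{-\delta/10}.$$
In Steps 1–5, constants may also depend on $\delta$ and $r$. An event has *overwhelming probability* if its complement has probability $O(p^{-K})$ for every $K$, uniformly in the design and in the angle $\phi$ introduced below.

An $m\times m$ matrix is *standard* if its entries are independent $N(0,1/m)$. Its norm is at most 3 with overwhelming probability and has bounded moments of every order (Vershynin 2018, Section 7.3).

If $d>tp$, then $n\le p^{1-\delta/2}$ in both parts. In this case we give the analyst complete records, $A_i=I$, from which any design can be reproduced.

#### Step 1. The prior

Divide $(k+1)m$ coordinates of $U$ into layers $0,\dots,k$ of size $m$. Let $W_1,\dots,W_k$ be independent standard matrices. Let $B$ be the symmetric $p\times p$ matrix with block $W_\ell$ in position $(\ell,\ell-1)$, block $W_\ell^\top$ in position $(\ell-1,\ell)$, and zeros elsewhere.

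Let $e=m^{-1/2}(1,\dots,1)^\top\in\mathbb R^m$, and let $e'$ be a unit vector orthogonal to $e$. For $\phi\in[0,\pi]$ define
$$v_0=e\cos\phi+e'\sin\phi,\qquad z_\ell=W_\ell v_{\ell-1},\qquad v_\ell=z_\ell/\|z_\ell\|,\qquad y=v_k+\xi,$$
where $\xi\sim N(0,I/m)$ is independent of $W=(W_1,\dots,W_k)$. The $z_\ell$ are independent $N(0,I/m)$.

In (A.3), take $\Sigma=\mu(I+aB)$. Let $\bar e$ be $e$ placed in layer 0, and let $\bar y$ be $y$ placed in layer $k$. The model satisfies (C1) on the event
$$\mathcal G=\{\max_\ell\|W_\ell\|\le3,\ \|y\|\le3\},$$
which has overwhelming probability.

**Lemma A.1.** *Let $\Delta=a^{k+2}/(4\mu)$. With probability tending to one, $(-1)^{k+1}\theta\ge\Delta$ when $\phi=0$, and $(-1)^{k+1}\theta\le-\Delta$ when $\phi=\pi$.*

*Proof.* Let $\phi=0$. On $\mathcal G$,
$$\mu\,\bar y^\top\Sigma^{-1}\bar e=\sum_j(-a)^j\,\bar y^\top B^j\bar e .$$
The $j$th term is at most $3\cdot4^{-j}$ in absolute value. Only $j=k,k+2,\dots$ contribute.

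Fix such a $j$, and let $u_j$ be the part of $B^j\bar e$ in layer $k$. Since $\xi$ is independent of $W$ and $\|z_\ell\|\to1$ in probability,
$$\bar y^\top B^j\bar e=T_j+o_P(1),\qquad T_j=(W_k\cdots W_1e)^\top u_j .$$

The variable $T_j$ is a polynomial with nonnegative coefficients in independent centered normal variables. Hence $ET_j\ge0$. The Euclidean norm of its gradient is bounded by a fixed polynomial in $\max_\ell\|W_\ell\|$. The Gaussian Poincaré inequality, $\mathrm{Var}\,T_j\le m^{-1}E\|\nabla T_j\|^2$, then gives $T_j\ge-o_P(1)$. Moreover, $T_k=\prod_\ell\|z_\ell\|^2\to1$ in probability.

It follows that $(-1)^k\mu\,\bar y^\top\Sigma^{-1}\bar e\ge a^k/2$ with probability tending to one. The denominator in (A.4) lies in $[1,2]$, which proves the first claim. The law of $(W,y)$ at $\phi=\pi$ is the law of $(W,-y)$ at $\phi=0$, which proves the second. ∎

#### Step 2. Reduction to linear observations

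The summaries depend on $W$ through their covariance. We now generate them from noisy observations that are linear in $W$.

Let $P_{i\ell}$ be the orthogonal projection onto the row space of the block of $A_i$ that belongs to layer $\ell$. Let $J=2\lceil\log_2p\rceil$. For each $i$ and each $\ell\ge1$, write $P=P_{i,\ell-1}$, $P'=P_{i\ell}$ and $M=P'W_\ell P/6$. Using new independent $\zeta_j\sim N(0,I_m)$, run the following chain up to $x_{J+3}$:
$$x_0=P\zeta_0,\qquad x_{j+1}=\begin{cases}Mx_j+P'\zeta_{j+1},&j\text{ even},\\ M^\top x_j+P\zeta_{j+1},&j\text{ odd}.\end{cases}\tag{A.5}$$

On $\mathcal G$ we have $\|M\|\le1/2$. The stationary version of the chain has covariance $\Omega=(I-M^\top M)^{-1}P$ at even times and $\Omega'=(I-MM^\top)^{-1}P'$ at odd times, with $\Omega'M=M\Omega$. For that version,
$$\mathrm{Cov}(x_{J+2}-x_J)=2\Omega-2M^\top M\Omega=2P,\qquad\mathrm{Cov}(x_{J+3}-x_{J+1})=2P',$$
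$$\mathrm{Cov}(x_{J+3}-x_{J+1},\,x_{J+2}-x_J)=2M\Omega-MM^\top M\Omega-\Omega'M=M .$$

The stationary version is obtained by adding an independent $N(0,\Omega-P)$ vector to $x_0$. So these identities hold for (A.5) with error $O(4^{-J})=O(p^{-4})$ in operator norm. For the same reason, given $W$ and the earlier observations,
$$\mathrm{Cov}(x_j)\preceq\tfrac43P\quad(j\text{ even}),\qquad\mathrm{Cov}(x_j)\preceq\tfrac43P'\quad(j\text{ odd}).\tag{A.6}$$

Place $x_{J+2}-x_J$ in layer $\ell-1$ and $x_{J+3}-x_{J+1}$ in layer $\ell$. Sum over $\ell$ and multiply by $(6a\mu)^{1/2}$. Up to the error above, the off-diagonal covariance blocks of the result are $a\mu P_{i\ell}W_\ell P_{i,\ell-1}$. The diagonal blocks are known multiples of $P_{i\ell}$, with factor at most $24a\mu\le\mu$.

Let $\bar P$ equal $P_{i\ell}$ on layer $\ell$ and the identity on the remaining coordinates. Adding independent normal noise of known covariance gives a centered normal vector in the range of $\bar P$, with covariance $\bar P\Sigma\bar P+O(p^{-4})$. Since $\Sigma\succeq I$, its law is within $O(p^{-7/2})$ of that of $\bar PU_i'$ in total variation. As $A_i=A_i\bar P$, this vector and $(y,Y_i,Z_i)$ produce $V_i$ through (A.3).

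Run the design on these simulated summaries. Let $\omega$ collect the seed, the pairs $(Y_i,Z_i)$ and the standard normal variables used for the added noise. It is independent of $(W,y)$. Let $\mathcal T$ consist of $\omega$, $y$ and all the chains. This transcript is defined for every $(W,y)$.

On $\mathcal G$, the simulated data and the real data differ in total variation by $O(np^{-7/2})=o(1)$. It therefore suffices to show that $\mathcal T$ cannot distinguish $\phi=0$ from $\phi=\pi$.

#### Step 3. A score identity

Fix $\phi$. Put $\Pi_\ell=I-v_\ell v_\ell^\top$ and $\mathcal Z=(z_1,\dots,z_k,\xi)$. With new independent $z_\ell'\sim N(0,I/m)$, define
$$G_\ell=W_\ell\Pi_{\ell-1}+z_\ell'v_{\ell-1}^\top .$$
The vector $v_{\ell-1}$ depends only on $W_1,\dots,W_{\ell-1}$. Given these matrices, $z_\ell$ and $W_\ell\Pi_{\ell-1}$ are independent. Hence $G_1,\dots,G_k$ are independent standard matrices, independent of $\mathcal Z$.

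Consider an *observer* who knows more than the analyst but does not affect the design. She starts with $(\mathcal Z,\omega)$, is shown the vectors $G_\ell v_{\ell-1}$, and watches all the chains. She may also be shown further linear functionals of single matrices $G_\ell$ without noise, selected from what she has already seen.

She knows $W_\ell-G_\ell$. So, apart from the uninformative starting points $x_0$, her observations can be written as a sequence of scalars
$$\langle\Phi,G_\ell\rangle+N(0,\sigma_\Phi^2),\qquad\sigma_\Phi\in\{0,1\}.$$
Here $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\ell$ and $\Phi$ are determined by her past.

By induction over these scalars, *the $G_\ell$ are independent and Gaussian under her posterior at every moment*. Let $\hat G_\ell$ and $\mathcal C_\ell$ be the posterior mean and covariance operator. They start at $0$ and $I/m$. One scalar observation changes them by
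$$\hat G_\ell\mapsto\hat G_\ell+gD,\qquad\mathcal C_\ell\mapsto\mathcal C_\ell-D\otimes D,\qquad D=\frac{\mathcal C_\ell\Phi}{(\langle\Phi,\mathcal C_\ell\Phi\rangle+\sigma_\Phi^2)^{1/2}},\tag{A.7}$$
where $g$ is standard normal given her past. We set $D=0$ if the denominator vanishes. Note that $\|D\|_F^2\le1/m$.

Write a dot for $d/d\phi$. Using her final posterior means, put
$$\Xi=\Pi_k\hat G_k\,\Pi_{k-1}\hat G_{k-1}\cdots\Pi_1\hat G_1\,\dot v_0 .$$

**Lemma A.2.** *For every test $\psi=\psi(\mathcal T)\in[0,1]$,*
$$|E_\pi\psi-E_0\psi|\le Cp\sup_\phi(E_\phi\|\Xi\|^2)^{1/2}.$$

*Proof.* Neither the law of $W$ nor the law of $\mathcal T$ given $(W,y)$ involves $\phi$. Given $W$, we have $y\sim N(v_k,I/m)$. The $W_\ell$ are almost surely invertible, so $v_k$ is smooth in $\phi$, and
$$\dot v_\ell=\Pi_\ell W_\ell\dot v_{\ell-1}/\|z_\ell\| .$$
In particular $\sup_\phi E_\phi|\xi^\top\dot v_k|<\infty$. Fubini's theorem gives
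$$E_\pi\psi-E_0\psi=\int_0^\pi E_\phi(\psi\,m\,\xi^\top\dot v_k)\,d\phi .$$

Since $\dot v_{\ell-1}$ is orthogonal to $v_{\ell-1}$, we may replace $W_\ell$ by $G_\ell$ in the recursion. Thus
$$\dot v_k=\Pi_kG_k\cdots\Pi_1G_1\dot v_0\Big/\prod_\ell\|z_\ell\| .$$
The observer knows $\psi$, $\xi$ and all the $z_\ell$. By posterior independence, her conditional expectation of $\dot v_k$ is $\Xi/\prod_\ell\|z_\ell\|$. The claim follows from the Cauchy–Schwarz inequality, because $E(\|\xi\|^2\prod_\ell\|z_\ell\|^{-2})=\{m/(m-2)\}^k$. ∎

We shall choose the observer's additional observations so that
$$\sup_\phi E_\phi\|\Xi\|^2=O(p^{-4}).\tag{A.8}$$

*Proof of (A.8) when $d>tp$.* No additional observations are needed. All $P_{i\ell}$ equal $I$, so the chains for $W_\ell$ depend only on $W_\ell$ and their own noise. Given $\mathcal Z$, the matrices $\hat G_\ell$ are therefore independent.

Their conditional laws are unchanged by $\hat G_\ell\mapsto\hat G_\ell O^\top$ for any orthogonal $O$ that fixes $v_{\ell-1}$. To see this, replace $G_\ell$ by $G_\ell O^\top$ and each even-numbered $x_j$ by $Ox_j$.

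There are at most $m\{1+n(J+3)\}$ scalar observations of $G_\ell$. By (A.7), $E(\|\hat G_\ell\|_F^2\mid\mathcal Z)\le Cn\log p$. Hence, for $u\perp v_{\ell-1}$,
$$E(\|\hat G_\ell u\|^2\mid\mathcal Z)\le\frac{Cn\log p}{m-1}\|u\|^2\le Cp^{-\delta/2}(\log p)\|u\|^2 .$$
Applying this $k$ times proves (A.8).

From now on, $d\le tp$.

#### Step 4. Directions that are seldom measured

The next lemma says that the observer learns little about $G_\ell$ between two subspaces that the design has seldom used.

**Lemma A.3.** *Suppose that a fixed number $n'\le n$ of observations have been processed, and put $\Lambda_\ell=\sum_{i\le n'}P_{i\ell}$. Let $H_0,\dots,H_k$ be orthogonal projections of rank at most $Ctp$, known to the observer, and let $L_\ell=I-H_\ell$. Assume that, for all $\ell$,*

- *her noiseless observations of $G_\ell$ amount to $G_\ell H_{\ell-1}$ and $H_\ell G_\ell$;*
- *$\|L_\ell\Lambda_\ell L_\ell\|\le Ctp^2/d$.*

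*Then, with overwhelming probability, her current posterior means satisfy $\|L_\ell\hat G_\ell L_{\ell-1}\|\le\eta$.*

*Proof.* Fix $\ell$, and write $L=L_{\ell-1}$ and $L'=L_\ell$. Let $x_{ij}$ denote the chain (A.5) for observation $i$.

We first bound these vectors. By (A.6), with overwhelming probability all of them satisfy $\|x_{ij}\|^2\le d\log^2p$. Now condition on $W$ with $\|W_\ell\|\le3$, and fix an even $j$ and a unit vector $u$. By (A.6) and the inequality $(1-2x/3)^{-1/2}\le e^x$ on $[0,1]$, the process
$$\exp\sum_i\big\{(u^\top x_{ij})^2/4-u^\top P_{i,\ell-1}u\big\}$$
is a supermartingale. Apply Markov's inequality on a $p^{-10}$-net of the unit sphere, which has at most $e^{Cp\log p}$ points. The matrices $\sum_ix_{ij}x_{ij}^\top$ and $\Lambda_{\ell-1}$ have norms at most $p^5$, so the bound extends from the net to the sphere. With overwhelming probability,
$$\sum_{i\le n'}x_{ij}x_{ij}^\top\preceq4\Lambda_{\ell-1}+(p\log^2p)I\qquad\text{for all even }j.\tag{A.9}$$
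The same holds for odd $j$ with $\Lambda_\ell$.

Next we bound the variation of the posterior mean. Index the scalar observations of $G_\ell$ by $\nu$, adding trivial ones so that their number is fixed. By (A.7),
$$\hat G_\ell=\sum_\nu g_\nu D_\nu,\qquad\sum_\nu D_\nu\otimes D_\nu=I/m-\mathcal C_\ell .$$
On the space of matrices $F=L'FL$, we have $\mathcal C_\ell=(mI+\mathcal I)^{-1}$. Here $\mathcal I$ is the compression to this space of $\sum_{\rm noisy}\Phi_\nu\otimes\Phi_\nu$. On the orthogonal complement, $\mathcal C_\ell=0$. Since $m^{-1}-(m+x)^{-1}\le x/m^2$, every matrix $F$ satisfies
$$\sum_\nu\langle D_\nu,F\rangle^2\le\frac{\|F-L'FL\|_F^2}m+\frac1{m^2}\sum_{\rm noisy}\langle\Phi_\nu,L'FL\rangle^2 .$$

Let $u$ be a unit vector in the range of $L$. Take $F=fu^\top$ and sum over an orthonormal basis of vectors $f$. This gives
$$\sum_\nu\|D_\nu u\|^2\le\frac{\mathrm{rank}\,H_\ell}m+\frac1{m^2}\sum_{\rm noisy}\|\Phi_\nu u\|^2 .$$

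A step of (A.5) from an even $j$ has $\Phi=fx_{ij}^\top/6$, where $f$ runs over an orthonormal basis of the range of $P_{i\ell}$. It contributes at most $d(u^\top x_{ij})^2$ to the last sum. A step from an odd $j$ has $\Phi=x_{ij}f^\top/6$, with $f$ in a basis of the range of $P_{i,\ell-1}$. It contributes at most $\|x_{ij}\|^2u^\top P_{i,\ell-1}u$. Using (A.9), $J=O(\log p)$ and $d\le tp$, we get
$$\sum_\nu\|D_\nu u\|^2\le Ct+\frac{Cd\log^3p}{m^2}\,(u^\top\Lambda_{\ell-1}u+p)\le Ct\log^3p.\tag{A.10}$$
In the same way, $\sum_\nu\|D_\nu^\top u'\|^2\le Ct\log^3p$ for unit vectors $u'$ in the range of $L'$.

Finally we use the following inequality (Tropp 2012, Corollary 3.3). For a fixed symmetric matrix $Q$ and a random symmetric matrix $Q'$,
$$E\,\mathrm{tr}\exp(Q+Q')\le\mathrm{tr}\exp(Q+\log Ee^{Q'}).$$
Put $\tilde D_\nu=\begin{pmatrix}0&D_\nu\\D_\nu^\top&0\end{pmatrix}$ and $\lambda=t^{-1/2}$. Given the past, $e^{\lambda g_\nu\tilde D_\nu}$ has mean $e^{\lambda^2\tilde D_\nu^2/2}$. Repeated conditioning gives
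$$E\,\mathrm{tr}\exp\Big(\lambda\sum_\nu g_\nu\tilde D_\nu-\frac{\lambda^2}2\sum_\nu\tilde D_\nu^2\Big)\le2m .$$
With overwhelming probability, the matrix in the exponent is therefore at most $(\log^2p)I$. This holds in all directions at once, so we may evaluate it at the data-dependent vector $(u'^\top,u^\top)^\top$. Together with (A.10), this gives $u'^\top\hat G_\ell u\le Ct^{1/2}\log^3p\le\eta$ for large $p$. ∎

#### Step 5. Proof of (A.8) when $d\le tp$

A single $\hat G_\ell$ need not be small, because the design can measure some directions very often. We show that a product of $2r+1$ consecutive factors is small.

In each layer we construct nested orthogonal projections
$$0=H_\ell^0\preceq H_\ell^1\preceq\dots\preceq H_\ell^r\preceq H_\ell^{r+1}=I,$$
with $H_\ell^1v_\ell=v_\ell$ and $\mathrm{rank}\,H_\ell^r\le Ctp$. The observer is shown $G_\ell H^r_{\ell-1}$ and $H_\ell^rG_\ell$. Put $F_\ell^j=H_\ell^j-H_\ell^{j-1}$. Her final posterior mean then agrees with $G_\ell$ on every block $F_\ell^j\,(\cdot)\,F_{\ell-1}^{j'}$, except when $j=j'=r+1$.

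We shall verify that, with overwhelming probability,
$$\|F_\ell^j\hat G_\ell F_{\ell-1}^{j'}\|\le C\eta\qquad\text{unless }|j-j'|=1,\tag{A.11}$$
$$\|F_{\ell+1}^j\hat G_{\ell+1}F_\ell^{j+1}\hat G_\ell F_{\ell-1}^j\|\le C\eta\qquad\text{for }1\le j\le r.\tag{A.12}$$

*These bounds imply (A.8).* First, they give $\|\hat G_\ell\|\le C$ when $\|G_\ell\|\le3$. Take a product of $2r+1$ consecutive factors $\Pi_\ell\hat G_\ell$, and insert $I=\sum_jF_\ell^j$ in every layer. The projection $\Pi_\ell$ commutes with each $F_\ell^j$, and $\Pi_\ell F_\ell^j=F_\ell^j$ for $j\ge2$.

Each resulting term corresponds to a walk of $2r+1$ steps on $\{1,\dots,r+1\}$. By (A.11), the term is $O(\eta)$ unless every step is $\pm1$. By (A.12), it is $O(\eta)$ if an upward step is followed by a downward step. Any remaining walk first descends and then ascends, so it has at most $2r$ steps. Hence every term is $O(\eta)$.

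It follows that $\|\Xi\|\le(C\eta)^{\lceil20/\delta\rceil}=O(p^{-2})$ with overwhelming probability. By Jensen's inequality the $\|\hat G_\ell\|$ have bounded moments, so the exceptional event contributes negligibly. This gives (A.8).

To verify (A.11) and (A.12), we use one elementary bound. Let $K$ be a centered Gaussian matrix with $\mathrm{Var}(u'^\top Ku)\le1/m$ for all unit $u,u'$. Let $H,H'$ be fixed projections of rank at most $Ctp$. Using $1/4$-nets of their ranges,
$$P(\|H'KH\|>\eta)\le2\cdot9^{2Ctp}e^{-m\eta^2/8}\le e^{-m\eta^2/16}\tag{A.13}$$
for large $p$. Here we used $tp\log p=o(m\eta^2)$.

*Construction for part (i).* Call a predictor *frequent* if its column is nonzero in more than $tp^2/d$ of the matrices $A_i$. There are at most $nsd/(tp^2)\le tp$ frequent predictors. Let $H_\ell^1$ project onto the span of $v_\ell$ and the frequent coordinates of layer $\ell$. After the last observation, show the observer $G_\ell H^1_{\ell-1}$ and $H^1_\ell G_\ell$.

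Each $P_{i\ell}$ is dominated by the coordinate projection onto the nonzero columns of $A_i$ in layer $\ell$. Thus Lemma A.3 applies, and gives (A.11) for $j=j'=2$.

There are at most $(p+1)^{tp}$ possible sets of frequent predictors. Fix one of them and condition on $\mathcal Z$. Then (A.13) bounds $H_\ell^1G_\ell H_{\ell-1}^1$. Given also $G_\ell$, it bounds the restriction of $H^1_{\ell+1}G_{\ell+1}$ to the range of $(I-H_\ell^1)G_\ell H_{\ell-1}^1$. A union bound over the sets, together with $\|G_\ell\|\le3$, proves (A.11) for $j=j'=1$ and proves (A.12).

*Construction for part (ii).* Just before batch $j$, all its matrices $A_i$ are known. Let $H_\ell^j$ project onto the span of the following, omitting layers that do not exist:

- $v_\ell$ and the range of $H_\ell^{j-1}$;
- the ranges of $G_\ell H_{\ell-1}^{j-1}$ and $G_{\ell+1}^\top H_{\ell+1}^{j-1}$;
- the eigenvectors of $\sum_{i\in\text{batch }j}P_{i\ell}$ with eigenvalues above $tp^2/d$.

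The observer already knows all of these. The last item has dimension at most $nd^2/(tp^2)\le tp$, so all ranks are at most $Ctp$. Now show her $G_\ell H_{\ell-1}^j$ and $H_\ell^jG_\ell$, and run batch $j$. At the end of the batch, Lemma A.3 applies with $H_\ell=H_\ell^j$.

After the last batch, the lemma gives (A.11) for $j=j'=r+1$. The blocks with $|j-j'|\ge2$ vanish, by the second item in the construction.

It remains to treat the diagonal blocks with $j\le r$, and (A.12). Put
$$K_\ell=(I-H_\ell^{j-1})G_\ell(I-H_{\ell-1}^{j-1}).$$
Condition on the observer's information at the end of batch $j-1$, or on $(\mathcal Z,\omega)$ if $j=1$. The projections $H_\ell^j$ are then fixed. The $K_\ell$ are independent and Gaussian, with covariance operators at most $I/m$. Their means vanish if $j=1$. Otherwise, by Lemma A.3, their means have norm at most $\eta$ with overwhelming probability.

By (A.13), the matrix $F_\ell^jG_\ell F_{\ell-1}^j=F_\ell^jK_\ell F_{\ell-1}^j$ has norm at most $2\eta$ with overwhelming probability. This completes (A.11).

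Because the distant blocks vanish, the matrix in (A.12) equals
$$F_{\ell+1}^jK_{\ell+1}\cdot(I-H_\ell^j)K_\ell F_{\ell-1}^j .$$
Condition also on $K_\ell$. The second factor is then fixed and has rank at most $Ctp$. Its norm is at most 3 when $\|G_\ell\|\le3$. Applying (A.13) to the centered part of $K_{\ell+1}$ bounds the product by $6\eta$. This proves (A.12).

#### Step 6. Conclusion

By Lemma A.2 and (A.8), the two error probabilities of any test of $\phi=0$ against $\phi=\pi$ based on $\mathcal T$ sum to at least $1-o(1)$.

Suppose that a design and an estimator have maximum risk $R'$. Apply them to the simulated summaries, and test by the sign of the estimate. By Step 2, Lemma A.1 and Markov's inequality, each error probability is at most $R'/\Delta+o(1)$. Hence
$$\liminf R'\ge\frac\Delta2=\frac{a^{k+2}}{8\mu}.$$
Since $k\le63r/\delta$, and $a$ and $\mu$ depend only on $\kappa$, both parts of the theorem follow. ∎

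*Proof of the second claim in Remark 4.2.* At $\phi\in\{0,\pi\}$, the law of $\gamma$ given $\mathcal G$ is invariant under rotations of each layer $\ell\ge1$. It is also invariant under rotations of layer 0 that fix $e$, and $\gamma$ vanishes outside the layers. Since $\|\gamma\|\le1$, concentration on the sphere gives $\max_j|\gamma_j|=O_P\{(\log p/m)^{1/2}\}$. The additional restriction therefore holds with prior probability tending to one, and Step 6 is unchanged. ∎
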